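# A short pathwise proof of the regret and SLA guarantees of POBO

Claude

*Autonomous unpublished manuscript*

**Keywords:** Microservice resource management; Safe Bayesian optimization; Primal–dual optimization; Virtual queue; Slater's condition

## Abstract

POBO (Guo, Cao, He, Liu and Shi, 2023) configures microservices online under an average latency constraint and a per-request tail latency constraint. We give a short proof of its performance theorem. We assume i.i.d. request types, functions of bounded RKHS norm, and sub-Gaussian noise. Every type must also have a configuration that meets the tail constraint and meets the average constraint with a fixed margin. Then the regret and the tail violation are $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the information gain over type–configuration pairs. If moreover $\gamma_T=o(\sqrt T)$, the average violation is $O(1)$. The proof bounds the dual variable on every sample path where the confidence intervals hold, after which each guarantee is a short summation. The original proof relies on this form of the margin condition and, implicitly, on the growth condition, although its statement includes neither. Two examples show that the $O(1)$ bound fails if either is left out.

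## 1. Introduction

### 1.1. Motivation

A microservice manager must allocate resources while it is still learning how latency depends on them. Its Service-Level Agreement (SLA) has two parts: latency must be acceptable on average, and each priority request must meet a tail latency target. Guo et al. [1] proposed POBO for this problem. Their Theorem 1 states $O(\gamma_T\sqrt T)$ regret, $O(1)$ average violation and $O(\gamma_T\sqrt T)$ tail violation over $T$ periods.

Their analysis has fourteen lemmas. It introduces a family of tightened offline problems and compares their values by mixing policies. It then applies a Lyapunov drift inequality three times and controls the dual variable through an exponential moment.

Most of this can be avoided. Slater's condition in [1] holds for *each* request type. So, while the confidence intervals are valid, a large dual variable forces the estimated constraint value to be negative in that very period, and not merely in expectation. This gives a deterministic bound on the dual variable, and all three guarantees follow from it.

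### 1.2. Related work

**Drift analysis for constrained bandits.** The proof in [1] is the only earlier proof of the theorem that we know. It follows Liu et al. [2], who use the same kind of time-varying tightening and bound the dual variable by a version of Hajek's lemma [3]. Zhou and Ji [4] avoid that lemma by projecting the dual variable onto a bounded interval, which POBO does not do.

**Pathwise bounds on dual variables.** The idea that a strictly feasible point keeps a dual variable bounded is not ours. It appears in Yu and Neely [5] and in Castiglioni et al. [6]. The closest work is that of Xu et al. [7], who analyze contextual Bayesian optimization on the confidence event, under a per-context Slater condition and $\gamma_T=o(\sqrt T)$. Their algorithm uses constant tightening and a large initial dual variable. It has no tail constraint, and their benchmark must be feasible in each context separately.

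We also use three familiar devices: unrolling a queue from the last time it was small, in the tradition of Lindley [8]; telescoping its square, as in drift-plus-penalty analysis [9]; and bounding a violation through a growing penalty, as in RPOL [10].

### 1.3. Main contribution

- **A shorter proof.** We prove the theorem for the unchanged algorithm from one standard estimation lemma and two elementary lemmas. Our step is to bound the dual variable first, despite the decaying tightening, and to use that bound for all three guarantees. No tightened problem, policy mixture, conditional drift or exponential moment of the queue is needed. The only result quoted without proof is the confidence bound of Chowdhury and Gopalan [11], which [1] also quotes.
- **The hypotheses.** Read literally, the $O(1)$ claim in [1] is false. We prove it under two conditions that the proof in [1] relies on: the Slater configuration meets the tail constraint, and the information gain is $o(\sqrt T)$. We give a counterexample for the omission of each. The regret and tail bounds need no growth condition.

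Section 2 sets up the problem and Section 3 recalls POBO. Section 4 proves the theorem, and Section 5 concludes. The appendices contain the estimation lemma and the counterexamples.

## 2. Microservice resource management as constrained Bayesian optimization

Fix a horizon $T\ge4$. In period $t$, a request type $c_t\in\mathcal C$ is drawn i.i.d. from an unknown distribution, and the manager chooses $x_t\in\mathcal X$. Write $z_t=(c_t,x_t)$, and regard $\mathcal C\times\mathcal X$ as a subset of a Euclidean space. The manager observes noisy values of the utility $f(z_t)$ and the average latency constraint $g(z_t)$. If $c_t$ lies in the priority set $\mathcal C_p$, it also observes a noisy value $w_t$ of the tail latency constraint $G(z_t)$.

We set $G=0$ on non-priority types and call $x$ *safe for* $c$ if $G(c,x)\le0$. A randomized policy $\pi$ is *feasible* if, for a random type $c$ and $x^*\sim\pi(\cdot\mid c)$, the configuration $x^*$ is almost surely safe for $c$ and $\mathbb E\,g(c,x^*)\le0$. The performance measures are

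$$
\mathcal R(T)=\sup_{\pi\text{ feasible}}T\,\mathbb E f(c,x^*)-\mathbb E\sum_{t=1}^Tf(z_t),
$$

$$
\mathcal V_{ave}(T)=\mathbb E\sum_{t=1}^Tg(z_t),\qquad
\mathcal V_{tail}(T)=\mathbb E\sum_{t=1}^TG^+(z_t).
$$

This benchmark covers both the offline optimum and the stronger randomized baseline of [1].

### 2.1. Gaussian process estimates

Each $h\in\{f,g,G\}$ has a kernel $k^h$ on $\mathcal C\times\mathcal X$. Keeping one Gaussian process per type corresponds to a block-diagonal kernel. We set $k^G=0$ whenever either argument has a non-priority type, so those periods do not affect the model of $G$.

Let $\lambda=1+2/T$. For a given $h$, let $K_t$ be the kernel matrix of $z_1,\dots,z_{t-1}$, let $\mathbf y_t$ be the vector of their observations, and put $\mathbf k_t(z)=(k^h(z_s,z))_{s<t}$. Define

$$
\mu_t^h(z)=\mathbf k_t(z)^\top(K_t+\lambda I)^{-1}\mathbf y_t,\qquad
\sigma_t^h(z)^2=k^h(z,z)-\mathbf k_t(z)^\top(K_t+\lambda I)^{-1}\mathbf k_t(z).
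$$

The information gain $\gamma_t^h$ is the supremum of $\frac12\ln\det(I+\lambda^{-1}K)$ over kernel matrices $K$ of $t-1$ points, with repetitions allowed. Put $\gamma_T=\max_h\gamma_T^h$. The notation of [1] suppresses the type in this definition. We let the points range over type–configuration pairs, as is needed for its Lemma 10, which has no factor for the number of types.

With the constants $B_h,R_h$ of Assumptions 1 and 2 below, and the failure probability $p=T^{-2}$ chosen in [1], let

$$
\beta_t^h=B_h+R_h\sqrt{2\big(\gamma_t^h+1+\ln(3/p)\big)}.
$$

The estimates $\hat f_t$, $\check g_t$ and $\check G_t$ are

$$
\mu_t^f+\beta_t^f\sigma_t^f,\qquad \mu_t^g-\beta_t^g\sigma_t^g,\qquad \mu_t^G-\beta_t^G\sigma_t^G,
$$

each clipped to the corresponding interval $[-B_h,B_h]$.

## 3. The POBO algorithm

**Initialization.** Let $\delta$ be the margin in Assumption 3. Set $Q_1=0$, $\hat Q_1=1$ and

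$$
V_t=\frac{\delta\sqrt t}{8B_f},\qquad \epsilon_t=\frac{\kappa}{\sqrt t},\qquad \kappa=6\beta_T^g\sqrt{\gamma_T^g+2}.
$$

The appendix of [1] uses $\kappa=6\beta_T^g\sqrt{\gamma_T^g}+2$ instead. Everything below holds for both choices.

For $t=1,\dots,T$, write $q_t=Q_t/V_t$ and proceed as follows.

- **Decision.** Observe $c_t$ and choose $x_t$ to maximize the *score*
$$
\hat f_t(c_t,x)-q_t\,\check g_t(c_t,x)-\hat Q_t\,\check G_t^+(c_t,x).
$$
- **Dual update.** With $a_t=\check g_t(z_t)$, set $Q_{t+1}=(Q_t+a_t+\epsilon_t)^+$.
- **Penalty update.** Set $\hat Q_{t+1}=\max\big(\hat Q_t+w_t^+\,\mathbb I\{c_t\in\mathcal C_p\},\,t\big)$.
- **Model update.** Add the new observations to the three models.

As in [1], a maximizer is taken to exist. The score needs no priority indicator, because $\check G_t=0$ on non-priority types. All we use about the penalty is that $\hat Q_t\ge\max(1,t-1)\ge t/2$.

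## 4. Theoretical analysis

**Assumption 1.** For each $h\in\{f,g,G\}$, we have $\|h\|_{k^h}\le B_h$ and $k^h(z,z)\le1$ for all $z$. In particular, $|h|\le B_h$.

**Assumption 2.** The noise in each observation of $h$ is $R_h$-sub-Gaussian and independent of the past and of the current type and decision.

**Assumption 3.** There is $\delta\in(0,1]$ such that every type $c$ has a safe configuration $x$ with $g(c,x)\le-\delta$.

**Theorem 1.** *Under Assumptions 1–3, POBO satisfies*

$$
\mathcal R(T)=O(\gamma_T\sqrt T),\qquad \mathcal V_{tail}(T)=O(\gamma_T\sqrt T),
$$

*with constants depending only on $\delta$ and the $B_h,R_h$. Whenever $2\le\kappa\le\delta\sqrt T/4$, it also satisfies*

$$
\mathcal V_{ave}(T)\le4(B_g+1)-\sqrt T/6 .
$$

*In particular, if $\gamma_T^g=o(\sqrt T)$, then $\mathcal V_{ave}(T)\le O(1)$, and $\mathcal V_{ave}(T)\le0$ for all large $T$.*

**Remark 1 (Relation to the statement in [1]).** There are two differences that matter.

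(a) The printed Slater condition asks for a distribution $\pi_0$ with $\int g(c,\cdot)\,d\pi_0\le-\delta$ and $\int G(c,\cdot)\,d\pi_0\le0$ for each type. The proof [1, Appendix C.2] uses $\int G^+(c,\cdot)\,d\pi_0=0$ in place of the second inequality. That version implies Assumption 3, since $\pi_0$ is then carried by safe points and one of them has $g$ at most its mean. Under the printed version the theorem is false (Appendix B.1).

(b) In [1, Section 4.2], the time until $\epsilon_t\le\delta/2$ is treated as negligible. That time is of order $\kappa^2$, and the condition $\gamma_T^g=o(\sqrt T)$ makes it $o(T)$. The condition holds for the squared exponential kernel used in [1], and whenever the other two bounds are sublinear. With no growth condition, the $O(1)$ claim is false (Appendix B.2).

The proof rests on three lemmas. The first is standard and is proved in Appendix A. The other two are proved in Section 4.4.

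**Lemma 1 (Estimation errors).** *There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which $f\le\hat f_t$, $\check g_t\le g$ and $\check G_t\le G$ everywhere, for all $t\le T$. On $\mathcal E$, the absolute errors of the estimate of $h$ at $z_1,\dots,z_T$ sum to at most*

$$
W_h:=4\beta_T^h\sqrt{T\gamma_T^h}+2B_h .
$$

*Moreover, $\ln T=O(\gamma_T^g)$, $W_h=O(\gamma_T\sqrt T)$, $\kappa=O(\gamma_T^g)$, and $\kappa\to\infty$ as $T\to\infty$.*

**Lemma 2 (Comparison).** *On $\mathcal E$, for every $t\le T$ and every $x$ safe for $c_t$,*

$$
f(c_t,x)-\hat f_t(z_t)+\hat Q_t\check G_t^+(z_t)\le q_t\big(g(c_t,x)-a_t\big).\tag{1}
$$

*Consequently,*

$$
\hat Q_t\check G_t^+(z_t)+q_t(a_t+\delta)\le2B_f.\tag{2}
$$

**Lemma 3 (A key property).** *On $\mathcal E$, if $t\le T$ and $\epsilon_t\le\delta/4$, then $Q_{t+1}\le\sqrt t/2+B_g+1/2$.*

Define the constants

$$
b=B_g+1,\qquad \Lambda=8bB_f/\delta,\qquad A=2B_f+\Lambda B_g .
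$$

We will charge the worst case for the first $m=\min\{T,\lceil16\kappa^2/\delta^2\rceil\}$ periods. A minimum is at most the geometric mean, so

$$
m\le(1+4\kappa/\delta)\sqrt T=O(\gamma_T\sqrt T).
$$

For $m<t\le T$ we have $\epsilon_t\le\epsilon_{t-1}\le\delta/4$. Hence Lemma 3 gives, on $\mathcal E$,

$$
Q_t\le b\sqrt t,\qquad q_t\le\Lambda,\qquad |a_t+\epsilon_t|\le b\qquad(m<t\le T).\tag{3}
$$

### 4.1. Regret bound

On $\mathcal E$ and for $m<t\le T$, squaring the dual update and using (3) gives

$$
Q_{t+1}^2\le Q_t^2+2Q_ta_t+2b\kappa+b^2 .
$$

Divide by $2V_t$. Since $V_t\le V_{t+1}$ and $1/V_t=\Lambda/(b\sqrt t)$,

$$
-q_ta_t\le\frac{Q_t^2}{2V_t}-\frac{Q_{t+1}^2}{2V_{t+1}}+\frac{\Lambda(b+2\kappa)}{2\sqrt t}.
$$

The sum telescopes, and by (3) its initial term is at most $\Lambda b\sqrt T/2$. Therefore

$$
-\sum_{t=m+1}^Tq_ta_t\le2\Lambda(b+\kappa)\sqrt T.\tag{4}
$$

Fix a feasible $\pi$, draw $x_t^*\sim\pi(\cdot\mid c_t)$ with fresh randomness, and put

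$$
S=\sum_{t=1}^T\big(f(c_t,x_t^*)-f(z_t)\big),\qquad
M=\sum_{t=m+1}^T\min(q_t,\Lambda)\,g(c_t,x_t^*).
$$

The pair $(c_t,x_t^*)$ is independent of $q_t$, so $\mathbb EM\le0$.

On $\mathcal E$, each minimum equals $q_t$. Apply (1) with $x=x_t^*$ for $t>m$, drop its nonnegative penalty term, and use (4) and Lemma 1:

$$
S-M\le2B_fm+W_f+2\Lambda(b+\kappa)\sqrt T .
$$

Off $\mathcal E$, we still have $S-M\le AT$. Taking expectations and then the supremum over $\pi$,

$$
\mathcal R(T)\le2B_fm+W_f+2\Lambda(b+\kappa)\sqrt T+A/T=O(\gamma_T\sqrt T).
$$

### 4.2. Average latency violation bound

Suppose $2\le\kappa\le\delta\sqrt T/4$, so that Lemma 3 applies at $t=T$. The dual update gives

$$
Q_{T+1}\ge\sum_{t=1}^T(a_t+\epsilon_t)\ge\sum_{t=1}^Ta_t+\kappa\sqrt T .
$$

The definition of $\kappa$ gives $W_g\le\frac23\kappa\sqrt T+2B_g$. Thus, on $\mathcal E$,

$$
\sum_{t=1}^Tg(z_t)\le W_g+Q_{T+1}-\kappa\sqrt T
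\le3b+\Big(\frac12-\frac\kappa3\Big)\sqrt T\le3b-\frac{\sqrt T}6 .
$$

Off $\mathcal E$, we have $\sum_tg(z_t)+\sqrt T/6\le bT$. Hence $\mathcal V_{ave}(T)+\sqrt T/6\le3b+b/T\le4b$.

If $\gamma_T^g=o(\sqrt T)$, Lemma 1 shows that the condition on $\kappa$ holds for all large $T$. For the finitely many other horizons, $\mathcal V_{ave}(T)\le B_gT$.

### 4.3. Tail latency violation bound

On $\mathcal E$ and for $m<t\le T$, inequalities (2) and (3) give $\hat Q_t\check G_t^+(z_t)\le A$. Since $\hat Q_t\ge t/2$,

$$
G^+(z_t)\le\frac{2A}{t}+\big(G(z_t)-\check G_t(z_t)\big).
$$

Sum over $t>m\ge1$, and bound $G^+$ by $B_G$ in the first $m$ periods and off $\mathcal E$:

$$
\mathcal V_{tail}(T)\le B_Gm+2A\ln T+W_G+B_G/T=O(\gamma_T\sqrt T).
$$

### 4.4. Proof of the comparison and the key property

**Proof of Lemma 2.** On $\mathcal E$, a safe $x$ has $\check G_t^+(c_t,x)=0$. Its score is therefore at least $f(c_t,x)-q_tg(c_t,x)$. The score of $x_t$ is no smaller, and this is (1). Taking $x$ from Assumption 3 gives (2). ∎

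**Proof of Lemma 3.** We may assume $Q_{t+1}>0$. Let $s$ be the last index in $\{1,\dots,t\}$ with $Q_s\le\sqrt s/2$. It exists because $Q_1=0$.

For $s<u\le t$ we have $Q_u>\sqrt u/2$, that is, $q_u>4B_f/\delta$. Then (2) forces $a_u\le-\delta/2$.

The tightening over the same window is small on average:

$$
\sum_{u=s}^t\epsilon_u\le2\kappa\big(\sqrt t-\sqrt{s-1}\big)\le2\epsilon_t(t-s+1)\le\frac\delta2(t-s+1).
$$

Finally, $Q_{s+1},\dots,Q_{t+1}$ are all positive, so none of these updates is truncated at zero. Therefore

$$
Q_{t+1}=Q_s+\sum_{u=s}^t(a_u+\epsilon_u)
\le\frac{\sqrt t}2+B_g-\frac\delta2(t-s)+\frac\delta2(t-s+1).
$$

The claim follows from $\delta\le1$. ∎

This completes the proof of Theorem 1.

**Remark 2.** The i.i.d. assumption on request types enters only through $\mathbb EM\le0$. Both violation bounds therefore hold for any fixed sequence of types. The boundedness of the noise, which [1] assumes, is not used.

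## 5. Conclusion

When each request type has a safe configuration with a uniform margin, POBO's scaled dual variable stays bounded after an initial phase, on every path where the confidence intervals hold. Under Assumptions 1–3, this fact and the optimality of each decision give the regret and tail bounds. When $\gamma_T^g=o(\sqrt T)$, they also give the constant bound on the average violation.

## Appendix A. GP-UCB/LCB estimation errors

We quote one result, with its time index shifted to match ours.

**Confidence bound** [11, Theorem 2]. *Let $h$ have RKHS norm at most $B$. Let the sample points be predictable, let the noise be conditionally $R$-sub-Gaussian, and let $\lambda=1+2/T$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$, for all $z$ and all $t\le T$,*

$$
|\mu_t(z)-h(z)|\le\Big(B+R\sqrt{2(\gamma_t+1+\ln(1/\alpha))}\Big)\sigma_t(z).
$$

**Proof of Lemma 1.** Apply this to $f$, $g$ and $G$ with $\alpha=p/3$, and let $\mathcal E$ be the intersection of the three events. Clipping to an interval that contains the true value preserves the one-sided inequalities and cannot increase the error. So the error at $z_t$ is at most $\min\{2\beta_T^h\sigma_t^h(z_t),\,2B_h\}$.

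We sum the errors as in [12]. Successive Schur complements give

$$
\det(I+\lambda^{-1}K_T)=\prod_{t<T}\big(1+\sigma_t^h(z_t)^2/\lambda\big).
$$

Since $\lambda\le3/2$ and $2\ln(5/3)>1$, concavity gives $v\le2\ln(1+v/\lambda)$ for $v\in[0,1]$. Hence $\sum_{t<T}\sigma_t^h(z_t)^2\le4\gamma_T^h$. Using Cauchy–Schwarz for $t<T$, and the bound $2B_h$ for $t=T$, yields $W_h$.

For the orders of growth, take $z$ with $g(z)\le-\delta$. The reproducing property gives $k^g(z,z)\ge\delta^2/B_g^2$. Repeating this point $T-1$ times shows that

$$
\gamma_T^g\ge\tfrac12\ln\Big(1+\frac{(T-1)\delta^2}{\lambda B_g^2}\Big).
$$

Thus $\ln T=O(\gamma_T^g)$, so $\beta_T^g=O(\sqrt{\gamma_T^g})$ and $\beta_T^h=O(\sqrt{\gamma_T})$ for each $h$. The claims about $W_h$ and $\kappa$ follow. ∎

## Appendix B. Why the statement needs two corrections

This appendix is not used in the proof of Theorem 1. Both examples have a single request type and zero noise, which is bounded and $R$-sub-Gaussian for every $R$.

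We use one computation. Suppose $h$ takes values in $\{-1,0,1\}$ and $k^h(x,x')=h(x)h(x')$, so that we may take $B_h=1$. If $n$ of the observations before period $t$ were made at points where $h\ne0$, then

$$
\mu_t^h(x)=\frac{n}{n+\lambda}\,h(x),\qquad
\sigma_t^h(x)=|h(x)|\sqrt{\frac{\lambda}{n+\lambda}}\ge\frac{|h(x)|}{\sqrt t}.\tag{5}
$$

In particular, $|h-\mu_t^h|\le\sigma_t^h$, so the confidence intervals always hold. Also $\gamma_T^h\le\frac12\ln T$.

### B.1. The printed Slater condition

**Proposition 1.** *There is a feasible instance that satisfies Assumptions 1 and 2 and the printed Slater condition of [1], with $\gamma_T=O(\ln T)$, on which POBO has $\mathcal V_{ave}(T)=\Omega(\ln T)$.*

**Proof.** Let the type have priority, and let $\mathcal X=\{-1,0,1\}$. Put $f(x)=g(x)=x$, $G(-1)=1$ and $G(0)=G(1)=-1$. Use the kernels above, with $R_f=R_G=1$ and $R_g=R\ge1$. The uniform distribution on $\{-1,0\}$ satisfies the printed condition with $\delta=1/2$. The configuration $0$ is feasible, and its score is always $0$.

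*Configuration $0$ is not chosen early.* We have $\beta_t^g\ge2R\sqrt{\ln T}$. By (5), $\check g_t(1)\le0$ for $t\le4R^2\ln T$. In these periods the score of $1$ is at least $1$.

*Configuration $-1$ is not chosen late.* Apply (5) to $G$, with $n=t-1$ and $\beta_T^G=O(\sqrt{\ln T})$. It gives $\check G_t(-1)\ge1/2$ once $t$ exceeds an absolute constant times $\ln T$. The dual update gives $Q_t\le t+2\kappa\sqrt t$, so $q_t\le16\sqrt t+32\kappa$. The score of $-1$ is then at most

$$
1+16\sqrt t+32\kappa-t/4 .
$$

Since $\kappa=O(R\ln T)$, this is negative for $t>CR\ln T$, where $C\ge1$ is an absolute constant.

So, for large $T$, at least $\lfloor4R^2\ln T\rfloor$ choices are nonzero, and at most $CR\ln T$ of them equal $-1$. Hence

$$
\mathcal V_{ave}(T)\ge4R^2\ln T-1-2CR\ln T .
$$

Take $R=C$. ∎

### B.2. Unrestricted information gain

**Proposition 2.** *There is an instance that satisfies Assumptions 1–3, with $\gamma_T^g=\Theta(T)$, on which POBO has $\mathcal V_{ave}(T)=T$.*

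**Proof.** Let the type have no priority, and let $\mathcal X=[-1,1]$. Put $f(x)=\mathbb I\{x=1\}$ with the rank-one kernel above, so that $\hat f_t=f$. Put

$$
g(x)=\mathbb I\{x=1\}-\mathbb I\{x=-1\},\qquad k^g(x,x')=\mathbb I\{x=x'\},
$$

with $B_g=\sqrt2$ and $R_g=4$. Assumption 3 holds with $\delta=1$.

Distinct points give $\gamma_t^g=\frac{t-1}2\ln(1+1/\lambda)\ge(t-1)/4$, so $\beta_t^g\ge\sqrt{8t}$. At a point sampled $n\le t-1$ times, $\mu_t^g\le1$ and $\sigma_t^g=\sqrt{\lambda/(n+\lambda)}\ge1/\sqrt t$. Therefore

$$
\mu_t^g-\beta_t^g\sigma_t^g\le1-\sqrt8<-B_g
$$

everywhere, and $\check g_t$ is constant after clipping. POBO thus chooses $x_t=1$ in every period. ∎

This shows that some growth condition is needed. We do not claim that $o(\sqrt T)$ is the weakest one.
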